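\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hu}{\widehat{\mathbf{u}}}
\newcommand{\hC}{\widehat{\mathbf{C}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
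\DeclareMathOperator{\diag}{diag}

\title{An elementary analysis of blind centrality ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Roddenberry and Segarra on the number of graph signals that suffice to order two nodes of a hidden network by eigenvector centrality.
Its existing proofs combine a matrix concentration inequality with an eigenvector perturbation theorem.
We give a complete proof, about a page long, that uses neither.
A comparison of two Rayleigh quotients shows that any ranking error forces a single average of independent vectors away from its mean, and the convexity of the hyperbolic cosine shows that this is unlikely.
The argument also removes a hypothesis and lowers the dependence on the localization parameter from $\mu^4$ to $\mu$.
One absolute constant serves all confidence levels of at least $1/2$, including all those covered by the original proof.
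A separate example shows that no constant can serve confidence levels tending to zero.
\end{abstract}

\section{Introduction}

Many networks are seen only through measurements at their nodes.
A survey, for instance, records what people think but seldom whom they listen to.
One may still wish to know which nodes matter most, and eigenvector centrality~\cite{bonacich} is a standard way to make that notion precise.

Roddenberry and Segarra~\cite{rs} showed that this can be learned without reconstructing the edges.
When the measurements are white noise passed through a graph filter with non-negative coefficients, the centrality vector is the first principal component of their distribution.
The main theorem of~\cite{rs} gives a sample size at which the empirical principal component puts two given nodes in the right order.
Although the estimator is elementary, its analysis draws on substantial results about matrices.
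This leads to our question: \textit{Can the same sampling guarantee be proved from first principles, with no random matrix theory and no perturbation theorem?}

\medskip\noindent
{\bf Related work.}
The proof in~\cite{rs} combines a spectral-norm bound for sample covariances~\cite[Corollary 5.52]{vershynin} with the $\ell_\infty$ perturbation theorem of Fan, Wang, and Zhong~\cite{fan}.
The simplest earlier route that we know is that of the journal version~\cite{rs2}, which replaces the second ingredient by a form of the Davis--Kahan theorem~\cite{dk}.
It keeps the first ingredient, which rests on the non-commutative Bernstein inequality and hence on trace inequalities for the matrix exponential~\cite{tropp}.
Other signal models are treated in~\cite{hewai,rs3}.

The individual devices used below are known.
Comparing Rayleigh quotients is a standard way to prove bounds of Davis--Kahan type~\cite{vulei,rh}.
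The benefit of measuring a perturbation by its action on the true eigenvector appears in~\cite{dk,eldridge}, and a recent analysis of principal components with separate coarse and fine steps is~\cite{elhanchi}.
Zwald and Blanchard~\cite{zb} treat the sample covariance as an average of vectors in the Hilbert--Schmidt norm.
Our Lemma~\ref{lem} is a weak form of the vector Bernstein inequality of Pinelis and Sakhanenko~\cite{ps}, and its proof follows the hyperbolic cosine method of~\cite{ps,pinelis}.
What we add is the observation that centrality gaps are always small enough for these Euclidean tools to suffice, and a weighted norm that exploits this in one step.

\medskip\noindent
{\bf Contributions.}
First, we prove the guarantee of~\cite{rs} using only the spectral theorem and the inequalities of Cauchy--Schwarz, Jensen, and Markov.
The entire argument consists of Lemma~\ref{lem} and the proof of Theorem~\ref{thm}.
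Second, the same argument gives a stronger statement with an explicit constant.
Third, we clarify the admissible range of the confidence parameter, through an example that plays no part in the proof.

\section{Notation and background}

\noindent
{\bf Graphs, centrality, and filters.}
Let $\bA$ be the adjacency matrix of an undirected graph on $n\geq2$ nodes.
Its largest eigenvalue $\lambda_1$ has a unit eigenvector $\bu$ with non-negative entries, and $u_i$ is the \emph{eigenvector centrality} of node $i$.
If $u_i\neq u_j$, a vector $\hu$ \emph{preserves the order} of $i$ and $j$ when $(u_i-u_j)(\widehat u_i-\widehat u_j)>0$.
A \emph{graph signal} is a vector in $\mathbb{R}^n$, and a \emph{graph filter} is a polynomial $\mathcal{H}(\bA)=\sum_{k=0}^T\gamma_k\bA^k$.
We write $\|\cdot\|_p$ for the $\ell_p$ norm and the matrix norm it induces, and $\|\cdot\|_F$ for the Frobenius norm.

\medskip\noindent
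{\bf Averages of random vectors.}
We need one probabilistic fact, which we prove in full.

\begin{Lemma}\label{lem}
Let $X_1,\dots,X_N$ be i.i.d.\ vectors in a Euclidean space with $\|X_1\|\leq b$ almost surely and $\EE\|X_1\|^2\leq v$. If $0<r\leq 2v/b$, then
\[
\PP\Big(\Big\|\frac1N\sum_{\ell=1}^N X_\ell-\EE X_1\Big\|\geq r\Big)\leq 2e^{-Nr^2/(8v)}.
\]
\end{Lemma}

\begin{proof}
The convex function $F(a)=\cosh\|a\|$ satisfies
\begin{equation}\label{eq:cosh}
F(a+d)+F(a-d)\leq 2F(a)F(d).
\end{equation}
Indeed, $\|a\pm d\|^2=\|a\|^2+\|d\|^2\pm2\langle a,d\rangle$, and $\cosh\sqrt{x}=\sum_p x^p/(2p)!$ is convex for $x\geq0$.
For fixed $\|a\|$ and $\|d\|$, the left side is therefore an even convex function of $\langle a,d\rangle$.
It is largest when $a$ and $d$ are parallel, and then \eqref{eq:cosh} is an equality by the addition formula for $\cosh$.

Put $\theta=r/(4v)$ and $D_\ell=\theta(X_\ell-X_\ell')$, where the $X'_\ell$ are independent copies of the $X_\ell$.
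Then $\|D_\ell\|\leq1$ and $\EE\|D_\ell\|^2\leq2\theta^2v$.
Since $D_\ell$ is symmetric, \eqref{eq:cosh} gives $\EE F(a+D_\ell)\leq F(a)\,\EE F(D_\ell)$ for each fixed $a$.
Applying Jensen's inequality over the $X'_\ell$, then this bound $N$ times, and then $\cosh x\leq1+x^2$ for $|x|\leq1$, we get
\[
\EE F\Big(\theta\sum_\ell(X_\ell-\EE X_1)\Big)\leq\EE F\Big(\sum_\ell D_\ell\Big)\leq\big(\EE F(D_1)\big)^N\leq e^{2N\theta^2v}.
\]
By Markov's inequality and $\cosh x\geq e^x/2$, the probability is at most $2e^{2N\theta^2v-N\theta r}=2e^{-Nr^2/(8v)}$.
\end{proof}

\section{Blind centrality inference}

We work in the model of~\cite{rs}.
The observations are $\by_\ell=\mathcal{H}(\bA)\bw_\ell$ for $\ell=1,\dots,N$, where all $\gamma_k\geq0$ and the inputs $\bw_\ell$ are i.i.d.\ with mean zero and covariance $\bI$.

\begin{Problem}
From $\by_1,\dots,\by_N$ alone, order the nodes by their eigenvector centrality.
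\end{Problem}

The population covariance, the sample covariance, and their difference are
\[
\bC=\mathcal{H}(\bA)^2,\qquad \hC=\frac1N\sum_{\ell=1}^N\by_\ell\by_\ell^\top,\qquad \bE=\bC-\hC.
\]
Let $\beta_1\geq\dots\geq\beta_n\geq0$ be the eigenvalues of $\bC$.
Every eigenvalue $\lambda$ of $\bA$ has $|\lambda|\leq\lambda_1$ and so $|\mathcal{H}(\lambda)|\leq\mathcal{H}(\lambda_1)$. Hence $\bC\bu=\beta_1\bu$.
Accordingly, the algorithm of~\cite{rs} computes a unit leading eigenvector $\hu$ of $\hC$ and sorts its entries.

The analysis in~\cite{rs} is up to the sign of $\hu$. We fix the sign by $\bu^\top\hu\geq0$, and show later that it can be read from the data.
The parameters of the guarantee are
\[
\mu=n\|\bu\|_\infty^2,\qquad \kappa=\|\bC-\beta_1\bu\bu^\top\|_\infty,\qquad \Delta=\beta_1-\beta_2.
\]
Since $\bu$ is a unit vector and $\beta_2$ is an eigenvalue of $\bC-\beta_1\bu\bu^\top$, they satisfy
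\begin{equation}\label{eq:params}
\mu\geq1,\qquad \beta_1-\kappa\leq\Delta.
\end{equation}

\section{Finite rate analysis}

The second assertion below is the guarantee of~\cite[Theorem 1]{rs}.
That paper also assumes $\beta_1-\kappa=\Omega(\mu^2\|\bE\|_\infty)$.
We keep only $\kappa<\beta_1$, which follows from that assumption whenever the bound in \eqref{eq:main} is finite.
The range of $t$ is discussed in Section~\ref{sec:t}.

\begin{Theorem}\label{thm}
Suppose that $\|\by_\ell\|_2^2\leq m$ almost surely and that $\Delta>0$, and let $\alpha>0$.
Then $\hu$ preserves the order of all pairs $i,j$ with $|u_i-u_j|>\alpha$, except with probability at most
\begin{equation}\label{eq:tail}
2\exp\Big(-\frac{N\alpha^2\Delta^2}{1280\,\mu\, m\beta_1}\Big).
\end{equation}
In particular, let $\kappa<\beta_1$, and let $t\geq1$ or, more generally, $n^{-t^2}\leq1/2$. If
\begin{equation}\label{eq:main}
N\geq C\mu^4\Big(\frac t\alpha\Big)^2\frac{m\log n}{\beta_1(1-\kappa/\beta_1)^2}
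\end{equation}
with $C=2560$, then all these orders are preserved with probability at least $1-n^{-t^2}$.
\end{Theorem}

\begin{proof}
We may assume that such a pair exists, so that $\alpha\leq2\|\bu\|_\infty=2\sqrt{\mu/n}$.
Then $\epsilon=\alpha/(2\sqrt\mu)$ satisfies
\begin{equation}\label{eq:eps}
\epsilon\leq\alpha/2,\qquad n\epsilon^2\leq1.
\end{equation}
Let $\bh=\hu-\bu$. If $\|\bh\|_2<\epsilon$, each entry moves by less than $\alpha/2$ and all the orders in question are preserved.
So it suffices to bound $\PP(\|\bh\|_2\geq\epsilon)$.

Put $c=\bu^\top\hu\in[0,1]$. Then $\hu^\top\bC\hu\leq\beta_1-\Delta(1-c^2)$ and $1-c^2\geq1-c=\|\bh\|_2^2/2$.
Since $\hu^\top\hC\hu\geq\bu^\top\hC\bu$,
\[
\frac\Delta2\|\bh\|_2^2\leq\bu^\top\bC\bu-\hu^\top\bC\hu\leq\bu^\top\bE\bu-\hu^\top\bE\hu=-2\bh^\top\bE\bu-\bh^\top\bE\bh.
\]
If $\|\bh\|_2\geq\epsilon$, multiplying by $\epsilon/\|\bh\|_2^2$ and using Cauchy--Schwarz gives
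\begin{equation}\label{eq:key}
\frac{\epsilon\Delta}2\leq2\|\bE\bu\|_2+\epsilon\|\bE\|_F\leq\sqrt5\,\|\bE\bB\|_F,\qquad\text{where }\bB=[\,\bu\ \ \epsilon\bI\,]\in\mathbb{R}^{n\times(n+1)}.
\end{equation}

Now $-\bE\bB$ is the centered average of the i.i.d.\ matrices $X_\ell=\by_\ell\by_\ell^\top\bB$, which we regard as vectors under the Frobenius norm. They satisfy
\[
\|X_\ell\|_F^2=\|\by_\ell\|_2^2\,\big((\bu^\top\by_\ell)^2+\epsilon^2\|\by_\ell\|_2^2\big).
\]
By \eqref{eq:eps} and $\tr\bC\leq n\beta_1$, it follows that
\[
\|X_\ell\|_F\leq2m,\qquad \EE\|X_\ell\|_F^2\leq m(\beta_1+\epsilon^2\tr\bC)\leq2m\beta_1.
\]
Apply Lemma~\ref{lem} with $b=2m$, $v=2m\beta_1$, and $r=\epsilon\Delta/\sqrt{20}\leq\beta_1$.
It shows that \eqref{eq:key} has probability at most $2\exp(-N\epsilon^2\Delta^2/(320\,m\beta_1))$, which is \eqref{eq:tail}.

Finally, by \eqref{eq:params}, condition \eqref{eq:main} makes \eqref{eq:tail} at most $2n^{-Ct^2/1280}=2n^{-2t^2}\leq n^{-t^2}$.
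\end{proof}

The weight $\epsilon$ in \eqref{eq:key} is what makes matrix concentration unnecessary.
The earlier proofs estimate the whole covariance to the accuracy required of the ranking.
Doing so in the Frobenius norm would replace $m\beta_1$ by $m\tr\bC$, a loss of up to a factor $n$, which the spectral norm avoids.
In \eqref{eq:key}, only the vector $\bE\bu$ must be that accurate.
The rest of $\bE$ enters the variance with weight $\epsilon^2\leq1/n$, which cancels the loss.

The proof also settles the sign of $\hu$.
When $\|\bh\|_2<\epsilon$, we have $\mathbf{1}^\top\hu>\|\bu\|_1-\sqrt n\,\epsilon\geq0$.
Theorem~\ref{thm} therefore holds unchanged if $\hu$ is oriented by the observable rule $\mathbf{1}^\top\hu\geq0$ proposed in~\cite{rs2}.

\subsection{The range of the confidence parameter}\label{sec:t}

The statement in~\cite{rs} reads $t>0$, whereas the covariance bound invoked in its proof is stated for $t\geq1$.
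Theorem~\ref{thm} covers the latter range, and every other $t$ that promises success with probability at least $1/2$.
The last line of our proof also covers each fixed $t>0$, with $C=1280(1+t^{-2})$, since $2n^{-1-t^2}\leq n^{-t^2}$.
However, no single $C$ works as the promised probability tends to zero, even if one discards the samples that violate the additional assumption of~\cite{rs}.

\begin{Proposition}\label{prop}
Fix $C>0$. For all large odd $n$, there is an instance of the model with $|u_i-u_j|>\alpha$ that satisfies \eqref{eq:main} for $t=n^{-2}$ and has the following property.
With probability $1-n^{-\omega(1)}>n^{-t^2}$, we have $\mu^2\|\bE\|_\infty=o(1)$ and $\beta_1-\kappa=1-o(1)$, yet $\hu$ reverses the order of $i$ and $j$.
\end{Proposition}

The example makes a second-order bias exceed the first-order fluctuations. Corrections of this type are studied in~\cite{dinh}.

\begin{proof}
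\emph{The instance.}
Take the complete bipartite graph $K_{k,k+1}$ with $n=2k+1$, a node $i$ on the small side, and a node $j$ on the large side.
The entries of $\bu$ on the two sides are $(2k)^{-1/2}$ and $(2k+2)^{-1/2}$.
Thus $\mu\to1$, and we set $\alpha=(u_i-u_j)/2=\Theta(n^{-3/2})$.
Let $\bff$ be $\bu$ with its sign changed on the large side, so that $\bff\perp\bu$ and $\bA=\lambda_1(\bu\bu^\top-\bff\bff^\top)$.
Since $\bA^2+\lambda_1\bA=2\lambda_1^2\bu\bu^\top$, the matrix
\[
\bH=\eta\bI+(1-\eta)\bu\bu^\top,\qquad\eta=n^{-1/6},
\]
is a graph filter with non-negative coefficients. It gives $\beta_1=1$ and $\kappa=O(\eta^2)$.

Let $\mathcal{L}$ be the large side with $j$ removed.
Let $\bQ$ be the orthogonal projector onto the zero-sum vectors supported on $\mathcal{L}$, and let $\bP$ be the orthogonal projector $\bI-\bu\bu^\top-\bff\bff^\top-\bQ$.
To draw $\bw$, choose a uniform node $a$, with coordinate vector $\be_a$. Independently choose one of
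\[
\sqrt{3/2}\,(\bu+\bff),\qquad\sqrt{3/2}\,(\bu-\bff)+\sqrt{3n}\,\bQ\be_a,\qquad\sqrt{3n}\,\bP\be_a
\]
with equal probabilities, and multiply it by an independent uniform sign.
Since $\bQ\mathbf{1}=\mathbf{0}$, this input has covariance $\bI$.
We may take $m=3+3n\eta^2$, so the right side of \eqref{eq:main} is $O(n^{-1/3}\log n)$.
Choose $N=n$.

\emph{The sample covariance.}
Let $p_+$ and $p_-$ be $3/2$ times the fractions of draws of the first and second kinds.
Let $q_a$ and $q'_a$ count the draws of the second and third kinds that use node $a$, and put $\bs=3\bQ\bq/\sqrt{2n}$.
Then $\hC=\bH\bS\bH$, where
\begin{align*}
\bS={}&p_+(\bu+\bff)(\bu+\bff)^\top+p_-(\bu-\bff)(\bu-\bff)^\top+(\bu-\bff)\bs^\top+\bs(\bu-\bff)^\top\\
&+3\bQ\diag(\bq)\bQ+3\bP\diag(\bq')\bP.
\end{align*}
With probability $1-n^{-\omega(1)}$,
\[
p_\pm=\tfrac12+O(n^{-1/2}\log n),\qquad M:=\sum_{a\in\mathcal{L}}q_a=\tfrac k3+O(\sqrt n\log n),\qquad\max_a(q_a+q'_a)\leq\log n.
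\]
The first two estimates follow from Lemma~\ref{lem} with $b=v=1$ and $r=n^{-1/2}\log n$.
The third holds because a given node is drawn at least $d$ times with probability at most $1/d!$.
We work on this event from now on.

The entries of $\bs$ are $O(n^{-1/2}\log n)$, and $\|\bP\|_\infty,\|\bQ\|_\infty=O(1)$, so $\|\bS\|_\infty=O(\log n)$.
Expanding $\bE=\bH(\bI-\bS)\bH$ gives
\[
\|\bE\|_\infty=O\big(|1-p_+-p_-|+\eta\log n\big)=o(1).
\]
Moreover, $\|\bQ\bq\|_2^2=\sum_{a\in\mathcal{L}}q_a^2-M^2/k\geq M-M^2/k$, so $\|\bs\|_2^2\geq\frac12-o(1)$.

\emph{The ranking.}
As $\bE$ is symmetric, $\|\hC-\bu\bu^\top\|_2\leq\|\bE\|_\infty+\eta^2=o(1)$.
Hence the leading eigenvalue of $\hC$ is $\widehat\beta=1+o(1)$, and $\|\hu-\bu\|_2=o(1)$.
Also $\bP\hu=\mathbf{0}$, because $\bP$ commutes with $\hC$ and $\|\bP\hC\|_2=o(1)$.
So $\hu$ is a positive multiple of $\bu+x\bff+\bz$, with $x=o(1)$ and $\bz=\bQ\bz$.
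Projecting the eigenvector equation onto the range of $\bQ$ and onto $\bff$ gives
\begin{align*}
\widehat\beta\bz&=\eta(1-\eta x)\bs+3\eta^2\bQ\diag(\bq)\bz,\\
\widehat\beta x&=\eta(p_+-p_-)+\eta^2(p_++p_-)x-\eta^2\bs^\top\bz.
\end{align*}
The first equation yields $\|\bz-\eta\bs\|_2=o(\eta\|\bs\|_2)$, so $\bs^\top\bz\geq(\frac12-o(1))\eta$.
Since $\eta^3=n^{-1/2}$ and $\eta(p_+-p_-)=o(n^{-1/2})$, the second then yields $x\leq-\frac14n^{-1/2}$ for large $n$.
Finally, $z_i=z_j=0$, so $\widehat u_i-\widehat u_j$ has the sign of
\[
(u_i-u_j)+x(u_i+u_j)\leq O(n^{-3/2})-\frac1{4n}<0.\qedhere
\]
\end{proof}

Since $\bE$ is random, Proposition~\ref{prop} treats the additional assumption of~\cite{rs} as an event.
Requiring it almost surely would force every single outer product $\by_\ell\by_\ell^\top$ to lie within $O((\beta_1-\kappa)/\mu^2)$ of $\bC$.
For that restricted class of distributions, we claim only the positive results above.

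\section{Conclusions and future work}

The sampling guarantee for blind centrality ranking follows from one comparison of Rayleigh quotients and one tail bound for an average of vectors.
The resulting bound holds for all well-separated pairs at once, uses the spectral gap in place of $\beta_1-\kappa$, and needs no assumption on $\|\bE\|_\infty$.

One factor of $\mu$ remains in \eqref{eq:tail}.
The route through matrix concentration and the Davis--Kahan theorem avoids this factor, but pays a factor $\log n$ even at constant confidence.
It would be interesting to know whether an equally elementary argument can attain the smaller of the two.

\end{document}
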